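\documentclass[11pt,leqno]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\numberwithin{equation}{section}
\newcommand{\cut}{\text{Cut}}

\title{Deterministic Cake Cutting is at Least\\ a Piece and a Half of Cake}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that every deterministic algorithm in the Robertson-Webb model that achieves proportional fairness for $n\ge2$ players needs $\lceil 3n/2\rceil-2$ cuts in the worst case, even if evaluations are free and parts may be disconnected. The best previous lower bound that we know of was $n+O(1)$. More generally, deterministically guaranteeing each player a $1/S$ fraction of her value takes at least $2n-2-\lfloor S/2\rfloor$ cuts, and this is exactly the optimal number when $3n/2-1\le S<2n$. We also give a deterministic algorithm that achieves proportional fairness with fewer than $5n/2$ cuts and assigns each player an interval. Deterministic algorithms that assign intervals need $2n-3$ cuts.
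\end{abstract}

\section{Introduction}

\subsection{Problem Statement}

We study how many cuts are needed to divide a cake fairly among $n\ge 2$ players in the Robertson-Webb model~\cite{RWbook,WS}, as it is stated in~\cite{AIMP}. The cake is the unit interval. Each player $p$ has a private nonnegative density, and $V_p(X)$ denotes its integral over $X$. We write $V_p(a,b)$ when $X$ is the interval $(a,b)$. An algorithm has two kinds of queries.
\begin{itemize}
\item The \emph{cut} $\cut_p(\alpha)$ returns a point $y$ with $V_p(0,y)=\alpha$. If there are several such points, any of them may be returned.
\item The \emph{evaluation} $E_p(y)$ returns $V_p(0,y)$. Here $y$ must be a \emph{known point}, that is, $0$, $1$, or the answer to an earlier cut by any player.
\end{itemize}
The algorithm must assign disjoint parts of the cake to the players. A part is a finite union of intervals, whose endpoints need not be known points. Throughout the paper, algorithms are deterministic, players answer truthfully, and only cuts are counted.

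It is convenient to scale the values so that every player values the whole cake at $S\ge1$ and must receive a part of value at least $1$. So each player is guaranteed a $1/S$ fraction, and \emph{proportional fairness} is the case $S=n$. Let $F(n,S)$ be the least worst-case number of cuts of an algorithm with this guarantee, and let $F(n)=F(n,n)$. Let $C(n)$ be the corresponding number for proportional fairness when every part must be an interval. Clearly $n-1\le F(n)\le C(n)$.

\subsection{Essential Background}

Steinhaus~\cite{Steinhaus} asked for the minimal number of cuts in 1948. Even and Paz~\cite{EP} showed that $O(n\log n)$ cuts suffice, and conjectured that $O(n)$ cuts do not. Arndt, Im, Moseley and Pruhs~\cite{AIMP} recently refuted this conjecture. Their Late-Early algorithm uses $O(n)$ cuts, with an unspecified constant, and assigns intervals. This raises the question of whether there is any real cost beyond the $n-1$ cuts needed to produce $n$ parts. Could $n+o(n)$ cuts suffice?

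The known lower bounds say little about this. Even and Paz~\cite{EP} proved that $F(n)\ge n$ for $n\ge3$, and that $F(3)=3$ and $F(4)=4$. Webb~\cite{Webb} proved that $F(5)=6$ and $F(6)\le8$. We know of no earlier lower bound on $F(n)$ that is better than $n+O(1)$. The $\Omega(n\log n)$ lower bounds of~\cite{WS,EdP} count evaluations as well as cuts.

Robertson and Webb~\cite{RW95,RWbook} also asked for the largest fraction $M(n,k)$ that can be guaranteed to each player with $k$ cuts. It is known that $M(n,n-1)=1/(2n-2)$~\cite{RW95,Krumke}, and that $M(n,n)=1/(2n-4)$ for $n\ge4$~\cite{RWbook}. All exact values of $M(n,k)$ below $1/n$ that we are aware of have $k\le n+O(1)$.

\subsection{Our Results}

Our main result is that the linear bound of~\cite{AIMP} cannot be improved below three halves of a cut per player.

\begin{theorem}\label{thm:lower}
For all $n\ge2$ and $S\ge1$ we have $F(n,S)\ge 2n-2-\lfloor S/2\rfloor$. In particular,
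\[
F(n)\ge \left\lceil \frac{3n}{2}\right\rceil-2 .
\]
This holds even if all densities are promised to be positive.
\end{theorem}

For $n=2,3,4,5$ the bound is $1,3,4,6$, which is the exact value of $F(n)$ in each case. The theorem also shows that $n+o(n)$ cuts guarantee at most a $(1+o(1))/(2n)$ fraction, which is essentially what $n-1$ cuts already give. Our second result is that the bound is exact over a linear range of $S$.

\begin{theorem}\label{thm:tight}
If $n\ge2$ and $3n/2-1\le S<2n$, then $F(n,S)=2n-2-\lfloor S/2\rfloor$. Consequently
\[
M(n,k)=\frac{1}{4n-2k-4}\qquad\text{for all integers } k \text{ with } n-1\le k\le\frac{5n-6}{4}.
\]
\end{theorem}

For example, guaranteeing everyone two thirds of a proportional share takes exactly $\lceil 5n/4\rceil-2$ cuts. Our third result bounds the leading constant from above, and determines it to within a factor of $5/4$ for algorithms that assign intervals, as Late-Early does.

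\begin{theorem}\label{thm:connected}
For all $n\ge2$ we have $2n-3\le C(n)<5n/2$. Further, $C(n)=2n-3$ for $2\le n\le16$.
\end{theorem}

The lower bound in Theorem~\ref{thm:connected} uses densities that vanish on some intervals, as the model allows. Both of our algorithms work for such densities. We do not determine the leading constant of $F(n)$, only that it lies between $3/2$ and $5/2$.

Section~\ref{sec:story} is an overview of the proofs. Sections~\ref{sec:lower}, \ref{sec:tight} and~\ref{sec:connected} prove the three theorems, and Section~\ref{sec:related} covers other related work.

\section{The Story Behind the Bounds}\label{sec:story}

The known points divide the cake into intervals, which we call \emph{atoms}. An algorithm knows nothing about where the value lies inside an atom, so only whole atoms are of any use to a player. As each cut creates at most one more atom, an algorithm that makes about $n$ cuts must satisfy almost every player with a single atom. Our lower bound shows that an adversary can limit the number of such players to about $S/2$. Everyone else then needs two atoms.

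The adversary would like the cake to behave like a collection of cells, each worth slightly less than $2$ to everyone, since such a cell cannot be cut into two atoms of value $1$. Keeping values just below even integers is also the idea behind the known bound for $n-1$ cuts~\cite{RW95,Krumke}. The obstacle is that the algorithm dictates how the cutter values the two new atoms. After linearly many cuts, almost every player may have been a cutter and may disagree wildly with the adversary's plan.

The key observation is that the adversary can afford to give up on one player per atom, whom we call its outlier. A cut creates one new atom and at most one new outlier, and the adversary can always steer the old outlier and the new one to different sides of the cut. An outlier may value a cell so highly that it could be cut into many atoms that satisfy her. But she is only one player, so the cell still satisfies only one player with a single atom.

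The matching algorithm works toward the same picture. It seats players in small teams at intervals of the cake, until about $S/2$ of them are sure to be satisfied by a single atom. It then serves each remaining player for two more cuts.

When parts must be intervals, the adversary can instead waste nearly every player's first cut, which gives the bound $2n-3$. To get close to this, we refine the Late-Early algorithm. We let one player conduct each search, and then let her continue on the smaller subproblem, where two of her cuts can be reused.

\section{The Lower Bound}\label{sec:lower}

\subsection{Only Whole Atoms Count}

We begin with a standard observation. We ignore finite sets of points when saying that an atom lies in a part.

\begin{observation}\label{obs:atoms}
When a correct algorithm halts, each player values the union of the atoms that lie in her part at least $1$.
\end{observation}
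\begin{proof}
Suppose that the atoms lying in the part of $p$ have total value $v<1$ to her. Every other atom contains an open interval that is disjoint from her part. In each such atom, multiply her density by a small $\delta>0$, and put the removed value on that interval. The value of each atom is unchanged, so all the answers remain valid and the algorithm gives the same output. But $p$ now receives at most $v+\delta S<1$. Note that a positive density stays positive.
\end{proof}

\subsection{The Adversary}

The adversary maintains a positive value $V_p(X)$ for each player $p$ and atom $X$, with $\sum_XV_p(X)=S$, and uses these values to answer evaluations. Consider a query $\cut_q(\alpha)$. If $\alpha=V_q(0,y)$ for a known point $y$, the adversary returns $y$. Otherwise the cut must fall strictly inside one atom $X$, and the adversary returns the midpoint of $X$. The query determines positive values of the two halves for $q$. For every other player $p$, the adversary may split $V_p(X)$ into two positive values as it likes. At all times, the answers given so far are those of the positive densities that are constant on each atom.

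Let $K=\lfloor S/2\rfloor+1$, so that $S<2K$. The adversary also maintains an integer \emph{weight} $w(X)\ge0$ for each atom, and a set $D$ of \emph{marked} players. If $w(X)\ge1$, then an \emph{outlier} of $X$ is a player $p$ with $V_p(X)\ge2w(X)$.

\begin{lemma}\label{lem:invariant}
The adversary can maintain the following invariants.
\begin{enumerate}
\item[(1)] $|D|+\sum_X w(X)\le K$.
\item[(2)] If $w(X)=0$, then every unmarked player values $X$ at less than $1$.
\item[(3)] If $w(X)\ge1$, then $X$ has at most one outlier.
\end{enumerate}
\end{lemma}
\begin{proof}
Initially the whole cake has weight $K$ and nobody is marked. Now suppose that $q$ cuts an atom $X$ of weight $w$ into $Y$ and $Z$. There are four cases.

\emph{Case 1: $w=0$.} Both halves get weight $0$, and the other players split their values evenly. Both halves inherit (2) from $X$.

\emph{Case 2: $w=1$ and $q$ is an outlier of $X$.} Mark $q$ and give both halves weight $0$. By (3), every other player values $X$ at less than $2$. She splits this value evenly, so (2) holds for both halves.

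\emph{Case 3: $w=1$ and $q$ is not an outlier of $X$.} Then $q$ values one of the halves, say $Y$, at less than $1$. Let every other player also value $Y$ at less than $1$, and set $w(Y)=0$ and $w(Z)=1$. Then (2) holds for $Y$. An outlier of $Z$ is an outlier of $X$, so (3) holds for $Z$.

\emph{Case 4: $w\ge2$.} Set $w(Y)=1$ and $w(Z)=w-1$. Every player other than $q$ who is not an outlier of $X$ splits her value in the ratio $1:(w-1)$, and so is an outlier of neither half. If $X$ has no outlier other than $q$, then (3) follows. Otherwise $X$ has an outlier $p\ne q$. By (3) we then have $V_q(X)<2w$, so there is a half of which $q$ is not an outlier. Let $p$ value the \emph{other} half at less than $2$. Then $p$ is the only possible outlier of the first half, and $q$ is the only possible outlier of the other.

In no case does $|D|+\sum_Xw(X)$ increase.
\end{proof}

\subsection{Counting the Cuts}

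\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Run a correct algorithm against the adversary. Every finite stretch of the run is a run on an actual input, so we may assume that the algorithm halts. By Observation~\ref{obs:atoms}, each part contains at least one atom. If the part of $p$ contains exactly one atom $X$, then $V_p(X)\ge1$. By (2), either $p$ is marked or $X$ has positive weight. Different players have different atoms, so by (1) there are at most $K$ such players. All other parts contain at least two atoms. Thus there are at least $2n-K$ atoms, and the algorithm made at least $2n-K-1=2n-2-\lfloor S/2\rfloor$ cuts.
\end{proof}

\section{A Matching Algorithm}\label{sec:tight}

In this section we assume that $3n/2-1\le S<2n$. In particular $S\ge2$.

\subsection{The Algorithm Description}

The algorithm maintains a partition of the cake into intervals, called \emph{plates}. Each plate has a \emph{team} of one, two or three players, and the teams are disjoint. An \emph{$i$-plate} is a plate whose team has $i$ members, and $a_i$ is the number of $i$-plates. Players who are in no team are \emph{free}. We maintain that each member of an $i$-plate values it at least $\max\{i,2\}$. Initially the whole cake is a $1$-plate with an arbitrary member. To \emph{bisect} a plate, a player cuts it into two halves of equal value to her.

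\paragraph{Seating.} As long as possible, apply the first of the following rules that applies to some free player $r$ and some plate $X$.
\begin{enumerate}
\item If $V_r(X)>V_q(X)$ for a member $q$ of $X$, then $r$ replaces $q$, who becomes free.
\item If $X$ has at least two members and $V_r(X)\ge4$, then one member bisects $X$ and a second member chooses the half that she prefers. The cutter gets the other half. The two halves become $1$-plates, and the third member, if any, becomes free.
\item If $X$ is a $1$-plate and $V_r(X)\ge2$, then $r$ joins its team.
\item If $X$ is a $2$-plate and $V_r(X)\ge3$, then $r$ joins its team.
\end{enumerate}

\paragraph{Serving.} Consider the remaining free players in turn. Each of them selects two $1$-plates, not selected before, whose total value to her is at least $2$. The member of each of these plates bisects it. The free player takes the half that she prefers from each, and the members keep the other halves.

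Each unselected $1$-plate then goes to its member. Each $2$-plate is divided proportionally with one cut, by cut and choose. Each $3$-plate is divided proportionally with three cuts, as in~\cite{EP} or in Theorem~\ref{thm:connected}.

\subsection{Correctness Analysis}

Rules 2--4 are used only when Rule 1 does not apply, so every member of $X$ then values $X$ at least as much as $r$ does. Hence all four rules maintain the condition on the members' values.

The seating phase terminates. Rule 2 increases the number of plates, which is at most $n$. Between uses of Rule 2, Rules 3 and 4 increase the number of members. Between uses of these three rules, Rule 1 increases the sum of the members' values for their plates, and there are finitely many seatings.

It is clear that every player receives value at least $1$, provided that the selections in the serving phase are possible.

\begin{lemma}
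Each free player finds two unselected $1$-plates of total value at least $2$ to her.
\end{lemma}
\begin{proof}
Suppose that $r$ fails, after $g$ free players have been served. Then $u=a_1-2g$ of the $1$-plates are unselected. No rule applies, so $r$ values every $i$-plate at less than $i+1$. She values the unselected $1$-plates at less than $(3u+1)/2$ in total. This is clear for $u\le1$. For $u\ge2$ any two of them are worth less than $2$ together, so the total is less than $u$. Therefore
\[
S<\frac{3u+1}{2}+4g+3a_2+4a_3\le\frac32\,(u+3g+2a_2+3a_3)+\frac12 .
\]
The expression in parentheses counts the members and the served players, so it is at most $n-1$. This gives $S<3n/2-1$, a contradiction.
\end{proof}

\subsection{Complexity Analysis}

Let $N=a_1+2a_2+2a_3$.

\begin{lemma}\label{lem:N}
At the end of the seating phase, $N>S/2$.
\end{lemma}
\begin{proof}
Rules 1, 2 and 4 leave $N$ unchanged, and Rule 3 increases it. Suppose that at some time there is a free player and none of Rules 1--3 applies. She values each $1$-plate at less than $2$ and every other plate at less than $4$, so $S<2N$ from then on. If there is no such time, then Rule 4 is never used and no free player remains at the end. In that case $N=n>S/2$.
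\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Let $g$ be the number of free players after the seating phase, so that $n=a_1+2a_2+3a_3+g$. Seating uses $a_1+a_2+a_3-1$ cuts, and serving uses at most $2g+a_2+3a_3$. The total is at most
\[
a_1+2a_2+4a_3+2g-1=2n-N-1\le2n-2-\lfloor S/2\rfloor
\]
by Lemma~\ref{lem:N}. This matches Theorem~\ref{thm:lower}.

For the formula for $M(n,k)$, Theorem~\ref{thm:lower} shows that $k$ cuts require $S\ge4n-2k-4$. For the stated values of $k$, the number $S=4n-2k-4$ satisfies $3n/2-1\le S<2n$, and so $F(n,S)=k$.
\end{proof}

\section{Assigning Intervals}\label{sec:connected}

In this section $S=n$, and every part must be an interval.

\subsection{The Lower Bound for Intervals}

We concentrate the value in ordered clusters, an idea due to Woeginger and Sgall~\cite{WS}. Fix disjoint closed intervals $I_{j,i}\subset(0,1)$ of positive length, for $0\le j\le n$ and $1\le i\le n$, arranged from left to right in lexicographic order of $(j,i)$. The intervals $I_{j,1},\dots,I_{j,n}$ form \emph{cluster} $j$. The players will receive distinct \emph{ranks} $1,\dots,n$. The player of rank $i$ has value $n/(n+1)$ spread uniformly on each of $I_{0,i},\dots,I_{n,i}$, and no value elsewhere.

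Each cut is answered with the leftmost valid point, so we may ignore cuts with $\alpha=0$. Any other cut by the player of rank $i$ is answered in $I_{j,i}$, where $j$ depends only on $\alpha$. Call this cut \emph{useful} if $1\le j\le n-1$ and $i\in\{j,j+1\}$.

\begin{lemma}\label{lem:useful}
On these inputs, a correct algorithm makes a useful cut in each of the clusters $1,\dots,n-1$.
\end{lemma}
\begin{proof}
By Observation~\ref{obs:atoms}, we may shrink each part to an interval of value at least $1$ between known points. As $n/(n+1)<1$, each part overlaps its owner's intervals in at least two clusters, and so it contains a gap between consecutive clusters. There are $n$ gaps and $n$ parts. So the $j$th part from the left contains only the $j$th gap, and it overlaps both $I_{j-1,i_j}$ and $I_{j,i_j}$, where $i_j$ is its owner's rank.

Comparing parts $j$ and $j+1$ within cluster $j$ gives $i_j<i_{j+1}$. Thus $i_j=j$ for all $j$. For $j<n$, the right endpoint of part $j$ is therefore a known point between the left end of $I_{j,j}$ and the right end of $I_{j,j+1}$. It must be the answer to a useful cut.
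\end{proof}

\begin{lemma}\label{lem:conlower}
$C(n)\ge2n-3$.
\end{lemma}
\begin{proof}
The adversary fixes a player's rank when she makes her first cut. The unused ranks always form a range $\{a,\dots,b\}$. Suppose that the first cut of a player falls in cluster $j$. If $b-a\ge2$, then one of $a$ and $b$ is outside $\{j,j+1\}$, and she gets that rank. Otherwise she gets rank $a$. No known point lies in an interval of an unused rank. So an evaluation by an unranked player has the same answer for all ranks in $\{a,\dots,b\}$, and the adversary gives this answer. When the algorithm halts, assign the unused ranks arbitrarily.

By Lemma~\ref{lem:useful} there were at least $n-1$ useful cuts, and no two consecutive ranks were left unused. So at least $n-1$ players made a cut. For the first $n-2$ of these players, the first cut was not useful.
\end{proof}

\subsection{Strengthening the Inductive Hypothesis}

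We turn to the upper bound. Think of the solution as a row of \emph{slots} $1,\dots,n$, separated by \emph{positions} $0,\dots,n$, where slot $j$ lies between positions $j-1$ and $j$. Every point that we use is attached to a position. If $x$ is attached to position $j$, we say that player $r$ \emph{can start} at $x$ if $V_r(0,x)\le j$, and \emph{can end} at $x$ if $V_r(0,x)\ge j$.

It suffices to choose a player for each slot and a known point for each position, so that each player can start at the point before her slot and end at the point after it. She then values the interval between them at least $1$, and in particular the points are increasing.

The following definition is a two-sided version of the subsistence condition of~\cite{AIMP}. Within a subproblem we renumber the slots $1,\dots,k$ and the positions $0,\dots,k$. This does not change the meaning of ``can start'' and ``can end''.

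\begin{definition}\label{def:sub}
A \emph{subproblem} of size $k$ consists of $k$ consecutive slots, a set $P$ of $k$ players, known points $c$ and $c'$ at positions $0$ and $k$, and sets $T,T'\subseteq P$ such that:
\begin{itemize}
\item All players in $T$ can start at $c$. If $T\ne P$, there is a known point $s$ at position $1$ where all players in $T$ can end and all other players can start.
\item All players in $T'$ can end at $c'$. If $T'\ne P$, there is a known point $s'$ at position $k-1$ where all players in $T'$ can start and all other players can end.
\item $T\cap T'\ne\emptyset$ and $|T\cup T'|\ge\min\{k,2\}$.
\end{itemize}
It is \emph{plain} if $T=T'=P$. It is \emph{primed} if $k\ge2$ and, for some designated $p\in T\cap T'$, there are known points at positions $1$ and $k-1$ where $p$ can both start and end.
\end{definition}

The original problem is a plain subproblem. The definition is symmetric under reflection of the cake, and every operation below has a mirror image.

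\paragraph{Peeling.} Suppose that $|T'|\ge2$, and that there is a known point at position $1$ where some $t\in T$ can end and all other players can start. Then we may \emph{peel}, that is, give slot $1$ to $t$. What remains is a subproblem of size $k-1$, whose two sets are $P-t$ and $T'-t$.

\paragraph{Probing.} Suppose that $|T|,|T'|\ge2$, and fix $p\in T\cap T'$. To \emph{probe} position $j$, we use one cut by $p$ to get a point $y_j$ at that position where she can both start and end. Using evaluations, we partition $P-p$ into a set $L_j$ of players who can end at $y_j$ and a set $R_j$ of players who can start at $y_j$. In a primed subproblem, probing positions $1$ and $k-1$ takes no cuts.

We arrange that
\[
L_1\subseteq T\qquad\text{and}\qquad R_{k-1}\subseteq T'.
\]
For the first inclusion, if $T\ne P$ we replace $y_1$ by $\min\{y_1,s\}$. Player $p$ can still both start and end there, and the players outside $T$ can start there, so we put them in $R_1$. The second inclusion is symmetric. The two adjustments do not conflict, since for $k=2$ we have $T=T'=P$.

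If $|L_1|\le1$ we can peel at $y_1$, taking $t$ to be the player in $L_1$, or $t=p$ if there is none. Symmetrically, we can peel on the right if $|R_{k-1}|\le1$.

Finally, let $\rho_j=|R_j|$ if $R_j$ meets $T'$, and $\rho_j=|R_j|+1$ otherwise. A probed position $j$ is \emph{early} if $\rho_j\ge k-j$, and \emph{late} otherwise. This adapts the terminology of~\cite{AIMP}, and the extra $1$ reserves the last slot for a player of $T'$.

\subsection{The Algorithm Description}

On a subproblem of size $k$, the algorithm takes the following steps. After a peel it recurses on what remains.
\begin{enumerate}
\item If $k=1$, give the slot to the only player. Otherwise, if $|T|=1$ or $|T'|=1$, peel at $s$ or $s'$ respectively. Otherwise fix $p\in T\cap T'$, using the designated player if the subproblem is primed.
\item If $k\le3$ or the subproblem is primed, probe positions $1$ and $k-1$, and peel if $|L_1|\le1$ or $|R_{k-1}|\le1$. For $k=2$ this always happens. If $k=3$ and it does not, then both other players are in $L_1\cap R_2$. Give slot $2$ to $p$ and the outer slots to the other two, using $y_1$ and $y_2$.
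\item Now $k\ge4$. Probe position $j=\lfloor k/2\rfloor$. Either $|R_j|\ge k-j$ or $|L_j|\ge j$. After reflecting the subproblem in the second case, we have an early position $H\in\{\lfloor k/2\rfloor,\lceil k/2\rceil\}$.
\item Probe position $1$, and peel if $|L_1|\le1$. Otherwise $\rho_1\le k-2$, so position $1$ is late.
\item Search for $i\in\{2,\dots,H\}$ such that $i-1$ is late and $i$ is early. Split the subproblem using Lemma~\ref{lem:split}, and recurse.
\end{enumerate}
The search in Step 5 keeps a late position below an early position, and probes between them until they are adjacent. We specify the order of its probes in Subsection~\ref{subsec:complexity}.

\subsection{Correctness Analysis}

Only the split in Step 5 remains to be justified.

\begin{lemma}\label{lem:split}
Suppose that $|L_1|\ge2$, that $2\le i\le k-2$, that position $i-1$ is late, and that position $i$ is early. Then, with no further cuts, the subproblem reduces to two subproblems. One has size at most $k-i$. The other is either primed and of size $i$, or of size at most $i-1$.
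\end{lemma}
\begin{proof}
We use $y_i$ for position $i$. Let $m=k-i\ge2$, so that $\rho_{i-1}\le m\le\rho_i$. Let $R=R_{i-1}\cap R_i$. Since $\rho_{i-1}\le m$, either $|R|\le m-1$, or $|R|=m$ and $R$ meets $T'$.

\emph{The right side.} Choose $t'\in T'-p$, from $R$ if possible, and failing that from $R_i$ if possible. Call a set $B\subseteq P-p$ \emph{good} if $|B|=m$, $t'\in B$ and $B-t'\subseteq R_i$. We have $|R\cup\{t'\}|\le m$ by the previous paragraph, and $|R_i\cup\{t'\}|=\rho_i\ge m$. So there is a good set that contains $R$.

Any good set $B$ can take slots $i+1,\dots,k$. If $t'\in R_i$, then all of $B$ can start at $y_i$, and we get a subproblem with sets $B$ and $B\cap T'$. If $t'\notin R_i$, then $R_i$ is disjoint from $T'$. So $B-t'$ is a nonempty set of players outside $T'$, and $s'$ exists. We give slot $k$ to $t'$, and $B-t'$ forms a plain subproblem between $y_i$ and $s'$.

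\emph{The left side.} Fix a good set $B\supseteq R$ and let $A=P\setminus B$, a set of $i$ players that includes $p$. Put
\[
T_A=A\cap(L_1\cup\{p\})\qquad\text{and}\qquad T'_A=A\cap(R_{i-1}\cup\{p\}).
\]
The players in $T_A$ are in $T$, so they can start at $c$. The players in $T'_A-p$ are in $R_{i-1}$ but not in $R$, so they are in $L_i$ and can end at $y_i$. Thus the first two conditions of Definition~\ref{def:sub} hold for slots $1,\dots,i$, with $y_1$ and $y_{i-1}$ in the roles of $s$ and $s'$. As $p\in T_A\cap T'_A$, we have a primed subproblem of size $i$, unless $T_A=T'_A=\{p\}$.

So assume that $T_A=T'_A=\{p\}$. Then $L_1\subseteq B$ and $A-p\subseteq R_1\cap L_{i-1}$. In particular $i\ge3$. There are two cases.
\begin{itemize}
\item If $A-p\subseteq L_i$, give slot $1$ to $p$. Then $A-p$ forms a plain subproblem of size $i-1$ between $y_1$ and $y_i$.
\item Otherwise pick $r\in(A-p)\cap R_i$. Since $|L_1|\ge2$, we can also pick $t\in L_1-t'$. Replacing $t$ by $r$ in $B$ gives another good set, which we use for the right side instead. Give slot $1$ to $t$ and slot $i$ to $p$. Then $A-p-r$ forms a plain subproblem of size $i-2$ between $y_1$ and $y_{i-1}$.\qedhere
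\end{itemize}
\end{proof}

\subsection{Complexity Analysis}\label{subsec:complexity}

Let $\phi(k)=\frac52k-2\log_2k-1$, and define
\[
f(k)=\begin{cases}0&k=1,\\ 2k-3&2\le k\le16,\\ \phi(k)&k\ge17,\end{cases}
\qquad\qquad
e(k)=\begin{cases}0&k=2,\\ 2k-5&3\le k\le8,\\ f(k)-1&k\ge9.\end{cases}
\]
Direct calculation shows that $f$ is increasing, that $f(k-1)+2\le f(k)$ for $k\ge3$, that $f(k-1)\le e(k)$ for $k\ge2$, and that $f(k)\le\phi(k)$ for $k\ge8$.

\begin{lemma}\label{lem:count}
With a suitable search in Step 5, the algorithm uses at most $f(k)$ cuts on a subproblem of size $k$, and at most $e(k)$ cuts if the subproblem is primed.
\end{lemma}
\begin{proof}
We use induction on $k$. A peel is preceded by at most two cuts, by at most one if $k=2$, and by none if the subproblem is primed. So the claim holds whenever the algorithm peels. It also holds when Step 2 finishes a subproblem of size $3$.

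Now suppose that the algorithm reaches Step 5. Let $d$ be the number of probes in Steps 3--5. By Lemma~\ref{lem:split} and induction, the total number of cuts is at most
\begin{equation}\label{eq:rec}
d+e(i)+f(k-i).
\end{equation}
In a primed subproblem it is one less, as the probe of position $1$ is free. Whenever the search described below names a position that is at least $H$, we treat that position as early without probing it. The search then still ends with $i\le H$, and with $i-1$ and $i$ both probed.

\emph{The case $k\le16$.} Here $H\le8$. Probe position $4$. If it is early, probe $2$ and then, if needed, $3$. If it is late, find $i\in\{5,6,7,8\}$ with two more probes. Then $d\le4$ if $i=2$, and $d\le5$ otherwise. Either way \eqref{eq:rec} is at most $2k-3$. If $k\le8$ then $H\le4$, and the search skips position $4$. So a primed subproblem of size at most $8$ takes at most $2k-5$ cuts, as required.

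\emph{The case $k\ge17$.} Probe positions $5,15,31,63,\dots$ until one is early, and continue as follows.
\begin{itemize}
\item If this is $5$, probe $2$, $3$ and $4$ in turn until one is early.
\item If it is $15$, probe $9$, then probe $11$ if $9$ is late, and finish by bisection. This takes at most three probes if $i\le11$, and at most four otherwise.
\item If it is $2^{t+1}-1$ with $t\ge4$, then $2^t\le i<2^{t+1}$. Finish by bisection with at most $t$ probes.
\end{itemize}
Since $k-i\ge\lfloor k/2\rfloor\ge8$, we have $f(k-i)\le\phi(k-i)$. So \eqref{eq:rec} is at most $\phi(k)$ provided that
\begin{equation}\label{eq:need}
d+\ell\le h(i),\qquad\text{where}\quad \ell=2\log_2\frac{k}{k-i}\quad\text{and}\quad h(i)=\frac52\,i-e(i).
\end{equation}
We have $h(2)=5$, $h(i)=i/2+5$ for $3\le i\le8$, $h(i)=i/2+4$ for $9\le i\le16$, and $h(i)\ge2\log_2i+2$ for $i\ge16$. We always have $k/(k-i)\le17/8$, and $H\ge16$ implies $k\ge31$. The following table verifies \eqref{eq:need} for $i\le15$.
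\[
\begin{array}{c|c|c|c|c|c}
i&H&d\le&k/(k-i)\le&\ell<&h(i)\ge\\\hline
2&\text{any}&4&17/15&0.4&5\\
3&\text{any}&5&17/14&0.6&6.5\\
4&\text{any}&6&17/13&0.8&7\\
5&\text{any}&6&17/12&1.1&7.5\\\hline
6&\le15&6&17/11&1.3&8\\
7,\dots,11&\le15&6&17/8&2.2&8.5\\
12,\dots,15&\le15&7&17/8&2.2&10\\\hline
6&\ge16&7&31/25&0.7&8\\
7,\dots,11&\ge16&7&31/20&1.3&8.5\\
12,\dots,15&\ge16&8&31/16&2&10
\end{array}
\]
Finally let $2^t\le i<2^{t+1}$ with $t\ge4$. The product $i(k-i)$ is nondecreasing over the integers $i\le\lceil k/2\rceil$, so
\[
h(i)-\ell\ge2+2\log_2\frac{i(k-i)}{k}\ge2t+2+2\log_2\left(1-\frac{2^t}{k}\right).
\]
The algorithm makes $t$ probes up to and including position $2^t-1$. There are three cases.
\begin{itemize}
\item If $H\ge2^{t+1}$, then $d\le2t+1$. Also $k\ge2^{t+2}-1$, so $1-2^t/k\ge47/63>1/\sqrt2$. Thus $h(i)-\ell>2t+1$.
\item If $2^t<H<2^{t+1}$, then position $2^{t+1}-1$ is skipped and $d\le2t$. Also $k>2^{t+1}$, so $h(i)-\ell\ge2t$.
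\item If $H=2^t$, then $d=t$, while $h(i)-\ell\ge2t+2-2.2>t$.
\end{itemize}
This proves \eqref{eq:need}. So the algorithm uses at most $f(k)$ cuts, and at most $f(k)-1=e(k)$ on a primed subproblem.
\end{proof}

Lemmas~\ref{lem:conlower} and~\ref{lem:count} give $2n-3\le C(n)\le f(n)$. Since $f(n)<5n/2$, and $f(n)=2n-3$ for $2\le n\le16$, Theorem~\ref{thm:connected} follows.

\section{Other Related Work}\label{sec:related}

Sgall and Woeginger~\cite{SW} showed that, for each fixed $\epsilon>0$, a fraction $(1-\epsilon)/n$ can be guaranteed with $O(n)$ cuts. Theorem~\ref{thm:lower} shows that any such algorithm needs $\bigl(2-\frac{1}{2(1-\epsilon)}\bigr)n-O(1)$ cuts.

When evaluations are counted too, the deterministic complexity of proportional fairness is $\Theta(n\log n)$~\cite{EP,WS,EdP}. As reported in~\cite{AIMP}, Shah has announced a deterministic algorithm with $O_\epsilon(n)$ cuts and $O_\epsilon(n^{1+\epsilon})$ evaluations. Our lower bounds hold for any number of evaluations. We have not tried to save on them, and each of our algorithms uses $O(n^2)$.

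Randomized algorithms can achieve proportional fairness with $O(n)$ expected cuts~\cite{EP}. If parts may be disconnected, they can do so with $O(n)$ expected queries of both kinds~\cite{Shah}. Our adversaries are adaptive, and we make no claim about randomized algorithms.

A different line of work counts the boundaries in the final allocation rather than the queries, for example under unequal entitlements~\cite{SH} or equal lengths~\cite{KRS}. For ordinary proportional fairness that count is $n-1$, so the extra cuts in our bounds are the cost of finding an allocation.

\section{Conclusion}

By~\cite{AIMP}, a deterministic algorithm can achieve proportional fairness with a constant number of cuts per player. We have shown that asymptotically this constant is between $3/2$ and $5/2$, and between $2$ and $5/2$ if parts must be intervals. Two questions remain.

\paragraph{Open Question 1:} For which $S$ in the range $n\le S<3n/2-1$ is Theorem~\ref{thm:lower} tight? In particular, is $F(n)=3n/2+o(n)$? The smallest case of proportional fairness that is not decided by Theorem~\ref{thm:lower} and the algorithms of~\cite{EP,Webb} is $n=6$, where they give $7\le F(6)\le8$.

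\paragraph{Open Question 2:} Does the equality $C(n)=2n-3$ continue beyond $n=16$? If not, how does $C(n)/n$ behave for large $n$?

\end{document}
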